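# Causal Mediation Analysis with Concurrent Effects and Feedback: Identification and Minimax Rates from Sparse Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional mediation methods for sparse longitudinal data model the mediator and the outcome as smooth latent processes, and assume that the outcome never acts back on the mediator. We remove this assumption. The mediator may affect the outcome instantly, the outcome may feed back over time, and both mechanisms may be unknown, nonlinear and history dependent. We prove that direct and indirect effects are identified when the mechanisms are Lipschitz and invertible in two independent noise processes. No stationarity, non-Gaussianity, instrument or ongoing randomization is needed. For linear mechanisms we determine the minimax rate for the indirect effect from $n$ subjects. It is $(\log n)^{-1/2}$ when a concurrent effect is allowed and $(\log n)^{-1}$ when it is not. Two noisy visits per subject attain these rates. Neither polynomially many error-free visits nor any finite order of smoothness improves them.

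## 1. Introduction

Mediation analysis divides the effect of an exposure $Z$ on an outcome $Y$ into a part carried by a mediator $M$ and a remainder (Robins and Greenland, 1992; Imai, Keele and Yamamoto, 2010). Zeng et al. (2021) developed this analysis for mediators and outcomes recorded at sparse, irregular times. They treat both as smooth processes and fit a model in which the current mediator acts on the current outcome. They note that feedback from outcome to mediator would violate their identifying assumption.

In discrete time, feedback is handled by the g-formula (VanderWeele and Tchetgen Tchetgen, 2017; Zheng and van der Laan, 2017). Its continuous-time counterparts draw on randomness that keeps arriving during follow-up. Rytgaard, Gerds and van der Laan (2022) use counting processes, Sun and Crawford (2022) use the martingale part of the treatment, and Ying (2022) assumes an infinitesimal form of sequential randomization. Boeken and Mooij (2026) develop a do-calculus for stochastic differential equations, with a stronger Markov property under additive Brownian noise. Classical closed-loop identification relies on the innovations of a stationary process (Anderson and Gevers, 1982). Outside the temporal setting, Yang et al. (2024) orient a linear relation between random functions through non-Gaussianity.

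Functional data models often have none of these features. A Gaussian process with a few analytic principal components has no martingale part, and any initial segment determines its whole future. Discrete observation adds a second difficulty. It is known to bias g-methods (Zhang, Joffe and Small, 2011; Sun and Crawford, 2023), but those results do not say how well the best procedure can do.

In this paper we address both difficulties. After showing that the usual adjustment can fail on every time grid (Section 2), we prove identification under concurrent effects and feedback (Section 3). We then construct an estimator for linear mechanisms and prove matching upper and lower bounds on its error (Section 4).

The proofs compare two candidate explanations of the data by alternately redrawing the noise under each. This Markov chain is reversible, and time order makes it forget its starting point faster than exponentially. A reversible chain can do so only by forgetting in one step. The underlying log-convexity argument is due to Krein (1947) and Lax (1954). The view of a two-block Gibbs sampler as alternating projections is standard (Liu, Wong and Kong, 1994), as is the use of Lipschitz contraction to bound a reversible spectrum (Ollivier, 2009). To our knowledge, the application to causal identification and the sharp rates are new.

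## 2. Motivating Problem: Stress Acting Back on Social Bonds

### 2.1 Background

Zeng et al. (2021) ask whether early adversity raises stress hormone concentrations in wild baboons by weakening their social bonds. A rival hypothesis, which they discuss, is that stress weakens bonds. They examine it by adding past hormone values to the mediator model. The question is whether such data can separate the two directions when both may operate.

### 2.2 Why adjusting for the past is not enough

Let $\xi_1,\xi_2$ be independent standard normal variables, let $Z$ be randomized, and put

$$Y^t=(Z+\xi_1)t,\qquad M^t=\int_0^tY^s\,ds+\xi_2t^2/2 .$$

The mediator has no effect on the outcome. Apply the mediational g-formula on any grid, drawing each mediator value from arm 0 and then the outcome from arm 1, given the full past.

At the first positive time, the mediator reveals $W=Z+\xi_1+\xi_2$, which has mean zero in arm 0. In arm 1, the slope of $Y$ has conditional mean $(1+W)/2$. All later values follow by extrapolation. The formula therefore reports an indirect effect of $t/2$, half of the total effect, however fine the grid.

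Conditions on increments also say little about smooth paths. If $M^t(z)=\xi_2+(\xi_1+z)t$ and $Y^t(z,m)=\xi_1$, the outcome has zero increments, so Assumption 2 of Zeng et al. holds as written. Their identification formula nevertheless gives 1 for $t>0$, whereas the indirect effect is 0. We therefore state the absence of confounding in terms of whole processes.

## 3. Causal Mediation Framework

### 3.1 Setup and causal estimands

Time runs over $[0,1]$. Paths are continuous and may be vector valued, and $\|x\|_t=\sup_{s\le t}|x^s|$. We condition on baseline covariates throughout and suppress them.

Each unit has noise processes $\varepsilon(z)$ and $\eta(z)$ for $z=0,1$, with $E\|\varepsilon(z)\|_1^2$ and $E\|\eta(z)\|_1^2$ finite. Let $S(z,z')=(M(z,z'),Y(z,z'))$ solve

$$M=f\{Y,\varepsilon(z')\},\qquad Y=g\{M,\eta(z)\},\tag{3.1}$$

where $f$ and $g$ are unknown maps between path spaces. The factual trajectory is $S=S(Z,Z)$. Its law given $Z=z$ is denoted by $\mathbb P_z$.

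The average causal mediation effect and the average natural direct effect are

$$\tau^t_{\rm ACME}(z)=E\{Y^t(z,1)-Y^t(z,0)\},\qquad \tau^t_{\rm ANDE}(z')=E\{Y^t(1,z')-Y^t(0,z')\}.$$

The total effect equals $\tau^t_{\rm ACME}(z)+\tau^t_{\rm ANDE}(1-z)$. Without feedback, these are the estimands of Zeng et al. With feedback, the ACME collects all paths that leave the exposure through the mediator, as in Didelez (2019) and Vansteelandt et al. (2019).

### 3.2 Identification assumptions

**Assumption 1 (Ignorability).** $Z$ is independent of the noise processes, and $0<\Pr(Z=1)<1$.

**Assumption 2 (No unmeasured common cause).** $\varepsilon(z')$ and $\eta(z)$ are independent for all $z,z'$.

Dependence over time within each noise process is unrestricted.

**Assumption 3 (Regular mechanisms).** The maps $f(y,\cdot)$ and $g(m,\cdot)$ are bijections, with inverses $f^-(y,\cdot)$ and $g^-(m,\cdot)$. For some $L<\infty$, all paths and all $t$,

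$$\|f(y,e)-f(\tilde y,\tilde e)\|_t\le L\int_0^t\|y-\tilde y\|_s\,ds+L\|e-\tilde e\|_t,\tag{3.2}$$

$$\|g(m,w)-g(\tilde m,\tilde w)\|_t\le L\|m-\tilde m\|_t+L\|w-\tilde w\|_t.\tag{3.3}$$

The inverse $f^-$ also satisfies (3.2), and $g^-$ also satisfies (3.3).

Thus the mediator may act at once, while feedback accumulates over time. The constant $L$ need not be small, and (3.1) always has a unique solution (Lemma 1).

For example, the mediator may follow $dM^t=b(t,M^t,Y^t)dt+d\varepsilon^t$ with $b$ Lipschitz. The outcome may be $Y^t=G(t,M^t,\eta^t)$, where $G$ is Lipschitz and its slope in $\eta^t$ is bounded below by a positive constant. We call $f^-(Y,M)$ and $g^-(M,Y)$ the *residuals* of $(f,g)$.

**Assumption 4 (Common support).** $\mathbb P_0$ and $\mathbb P_1$ have the same topological support.

This permits $\mathbb P_0$ and $\mathbb P_1$ to be mutually singular, as laws of random functions often are. Assumptions 1–4 cover the first example of Section 2.2. They also cover the latent principal component model fitted by Zeng et al., with continuous mean functions, and continue to hold when feedback is added to it.

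**Theorem 1.**

*(a) Under Assumptions 1–4, the pair $(\mathbb P_0,\mathbb P_1)$ determines the law of $S(z,z')$ for all $z,z'$, and hence the ACME and ANDE. Specifically, take any mechanisms satisfying Assumption 3 whose two residuals are independent in each arm, and let $\varepsilon^*$ be their mediator residual. For every bounded continuous $\Phi$,*

$$E\,\Phi\{S(z,z')\}=\int E\{\Phi(S)\mid Z=z,\varepsilon^*=e\}\,dF_{\varepsilon^*\mid Z=z'}(e),\tag{3.4}$$

*where the conditional expectation is the version continuous in $e$.*

*(b) Let $F$ and $G$ be jointly measurable random maps satisfying*

$$\|F(y)-F(\tilde y)\|_t\le L\int_0^t\|y-\tilde y\|_s\,ds,\qquad \|G(m)-G(\tilde m)\|_t\le L\|m-\tilde m\|_t .$$

*Suppose a square-integrable law of $(M,Y)$ can be generated both as $Y=G(M)$ with $G$ independent of $M$, and as $M=F(Y)$ with $F$ independent of $Y$. Then $M$ and $Y$ are independent.*

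Proofs are in the Appendix. Part (a) says that the classical mediation formula is valid once the mediator is replaced by its residual, and that every fit with independent residuals gives the same answer. Part (b) needs no invertibility and allows heterogeneous effects. It shows that "bonds affect stress" and "stress affects bonds" cannot each explain the same dependence alone, even for Gaussian processes.

The laws $\mathbb P_z$ are themselves identified from irregular records. Suppose the number of visits is independent of the paths and has unbounded support, the times are independent and uniform, and the errors are independent, identically distributed and centered normal. By continuity, the law of the measurements is determined at every vector of times. Letting two times coincide determines the error covariance. Deconvolution then gives all finite-dimensional laws.

The integral in (3.2) cannot be replaced by temporal precedence alone. Let $0<\rho<1$ and $\sigma^2=1-\rho^2$, and compare

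$$M^t=(z+\xi_1)t,\qquad Y^t=\rho M^t+\sigma\xi_2t$$

with

$$Y^t=(\rho z+\xi_1)t,\qquad M^t=2\rho Y^{t/2}+(\sigma^2z+\sigma\xi_2)t.$$

These systems have the same law in each arm. The effect is entirely indirect in the first and entirely direct in the second.

## 4. Modeling and Estimation from Sparse and Irregular Data

### 4.1 Linear mechanisms

Let the paths be scalar, and consider

$$M=AY+\varepsilon(z'),\qquad Y=BM+\eta(z),\tag{4.1}$$

$$(Ay)^t=\int_0^ta(t,s)y^s\,ds,\qquad (Bm)^t=\gamma(t)m^t+\int_0^tb(t,s)m^s\,ds.$$

Fix $\beta>0$ and $K,L\ge1$. A pair $(A,B)$ is *admissible* if $a,b,\gamma$ are continuous and bounded by $L$. We study two cases, corresponding to the two outcome models of Zeng et al.:

- In the *concurrent* case, all such pairs are allowed, and we set $\alpha=1/2$.
- In the *historical* case, admissibility also requires $\gamma=0$, and we set $\alpha=1$.

Write $\delta=(\delta_M,\delta_Y)=E(S\mid Z=1)-E(S\mid Z=0)$. Let $\mathcal L$ consist of the models (4.1) with admissible $(A,B)$ that satisfy Assumptions 1 and 2 and

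$$\max_zE\big(\|S\|_{C^\beta}^4\mid Z=z\big)\le K,\qquad |\ell(\delta)|\le K\,{\rm sd}\{\ell(S)\mid Z=1\}\tag{4.2}$$

for every continuous linear functional $\ell$. Here $C^\beta$ is the Hölder space. The second condition bounds the Mahalanobis distance between the arms and takes the place of Assumption 4.

By linearity, the ACME does not depend on $z$ and equals

$$\tau_{A,B}=(I-BA)^{-1}B(\delta_M-A\delta_Y).\tag{4.3}$$

For a candidate pair $(A',B')$, define $\tau_{A',B'}$ by the same formula. Measure its lack of fit by

$$\Delta(A',B')=\sup_{s,t}\big|{\rm Cov}\{(M-A'Y)^s,(Y-B'M)^t\mid Z=1\}\big|.$$

Below, $c$ and $C$ denote positive constants that depend only on $\beta,K,L$, and on $p$ where it appears.

**Theorem 2.** *Take a model in $\mathcal L$ and an admissible $(A',B')$, and write $\Delta=\Delta(A',B')$.*

*(a) With the right side read as zero when $\Delta=0$,*

$$\|\tau_{A',B'}-\tau_{A,B}\|_1\le C\{\log(2+1/\Delta)\}^{-\alpha}.$$

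*(b) Suppose the centered paths in arm 1 lie in a linear space on which $\|\omega\|_1\le Kx^{-p}\|\omega\|_x$ for all $0<x\le1$. Then the bound improves to $C\Delta^{1/(4p+2)}$.*

*(c) Suppose $\Delta=0$, and every nonzero continuous linear functional of $\varepsilon(1)$ or of $\eta(1)$ has positive variance. Then $(A',B')=(A,B)$.*

The condition in (b) holds, for some $K$ and $p$, on any finite-dimensional space of real-analytic paths. This is because a Taylor polynomial at zero of some fixed order determines the elements of such a space.

The condition in (c) is also compatible with analytic noise, such as $\sum_k\xi_kt^k/k!$ with independent standard normal $\xi_k$. The proof of (c) uses one arm only and does not use the Mahalanobis bound. It therefore identifies arm-specific operators $B_z$ as well, and with them the nested natural indirect effect $B_z\delta_M$.

### 4.2 An estimator and its optimality

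There are $n$ subjects in each arm. Subject $i$ has a fixed number $T_i$ of visits, with $2\le T_i\le n^K$, at independent uniform times that are independent of the paths. At each visit we observe $S_i$ plus an independent centered normal error. The error variances are at most $K$ and may be zero.

The estimator has three steps.

1. Estimate $\delta$ and the covariance function $\Sigma$ of arm 1 by pooling across subjects. The histogram estimates in Appendix A.4 suffice.
2. Choose an admissible $(\hat A,\hat B)$ that minimizes $\Delta$, computed from $\hat\Sigma$, to within $1/n$.
3. Substitute $(\hat A,\hat B,\hat\delta)$ into (4.3) to obtain $\hat\tau$.

**Theorem 3.** *In both the concurrent and the historical case, the following hold.*

*(a) For $n\ge2$ and every $t\in[1/2,1]$,*

$$c(\log n)^{-\alpha}\le\inf_{\tilde\tau}\sup_{\mathcal L}E|\tilde\tau^t-\tau^t_{\rm ACME}|\le\sup_{\mathcal L}E\|\hat\tau-\tau_{\rm ACME}\|_1\le C(\log n)^{-\alpha},$$

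*where the infimum is over all estimators.*

*(b) For $J\ge6$, consider pairs of models in $\mathcal L$ whose paths have the same law on $\{0,1/J,\dots,1\}$ in each arm. The supremum of the uniform distance between their ACMEs lies between $c(\log J)^{-\alpha}$ and $C(\log J)^{-\alpha}$.*

Both lower bounds use Gaussian models with one principal component in each noise process. In one model the whole effect is mediated, and in the other none of it is.

The logarithm is caused by feedback. If $A=A'=0$, then $(B-B')M$ has pointwise variance at most $C\Delta$. By (4.2), the error is then at most $C\sqrt\Delta$, and the rate is polynomial. Under the condition of Theorem 2(b), $\hat\tau$ has a polynomial rate even with feedback, without knowledge of $p$.

## 5. Discussion

Feedback does not destroy the identification of mediation effects for smooth processes, even when the mediator acts instantly. It does change what the data can deliver. In the concurrent case, worst-case accuracy $r$ requires $\exp\{\Theta(r^{-2})\}$ subjects. On a regular grid it requires that order of visits even with unlimited subjects. Precise conclusions in the presence of feedback must therefore rest on further structure, such as that in Theorem 2(b).

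Several limitations remain. Assumption 2 excludes hidden common causes, including feedback before time zero that the baseline covariates do not capture. Theorem 1(a) assumes invertible mechanisms shared by the two arms, and so does not cover general random slopes. The rates are proved for linear mechanisms only. Finally, the criterion in step 2 is convex in each operator separately but need not be jointly convex, and we have not studied its computation or its behavior on data.

## Appendix

### A.1 Three lemmas

**Lemma 1.** *Under Assumption 3, the equations $m=f(y,e)$, $y=g(m,w)$ have a unique solution $\mathcal S_{f,g}(e,w)$, and*

$$\|\mathcal S_{f,g}(e,w)-\mathcal S_{f,g}(\tilde e,\tilde w)\|_t\le C(\|e-\tilde e\|_t+\|w-\tilde w\|_t).$$

*The map $\mathcal S_{f,g}$ is a homeomorphism whose inverse is the pair of residuals.*

*Proof.* By (3.2) and (3.3), the $k$th iterate of $m\mapsto f(g(m,w),e)$ has Lipschitz constant at most $L^{2k}/k!$. It is a contraction for large $k$, which gives existence and uniqueness. Two solutions satisfy

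$$\|m-\tilde m\|_t\le L^2\int_0^t\|m-\tilde m\|_s\,ds+L^2\|w-\tilde w\|_t+L\|e-\tilde e\|_t.$$

Gronwall's inequality and (3.3) give the bound. The residuals invert $\mathcal S_{f,g}$ by definition, and they are Lipschitz. ∎

Now take two pairs $(f,g)$ and $(f',g')$ satisfying Assumption 3. Regard their residuals $(\varepsilon,\eta)$ and $(\varepsilon',\eta')$ as functions of the path $\omega=(m,y)$. For laws $\mu,\nu$ with finite first moments, define operators on Lipschitz functions by

$$\Pi_\varepsilon u(\omega)=\int u\{\mathcal S_{f,g}(\varepsilon(\omega),w)\}\,\nu(dw),\qquad \Pi_\eta u(\omega)=\int u\{\mathcal S_{f,g}(e,\eta(\omega))\}\,\mu(de).$$

Each keeps one residual and redraws the other, so each is idempotent. Define $\Pi'_\varepsilon,\Pi'_\eta$ in the same way from $(f',g')$ and laws $\mu',\nu'$.

Let $(P,Q)$ be either $(\Pi_\varepsilon,\Pi'_\eta)$ or $(\Pi_\eta,\Pi'_\varepsilon)$, and put

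$$u_0=Qu,\quad u_1=Pu_0,\quad u_2=Qu_1,\quad u_3=Pu_2,\ \dots\tag{A.1}$$

Write $[u]_x$ for the Lipschitz constant of $u$ with respect to $\|\cdot\|_x$, and $[u]=[u]_1$.

**Lemma 2.** *Let $0<x\le1$ and $k=\lfloor j/2\rfloor$. Then $[u_j]\le C^{j+1}x^k[u]_x/k!$. Consequently, for $r>0$,*

$$H(r):=\sum_{j\ge1}[u_{j-1}][u_j](2/r)^j\le [u]_x^2\,(C/r)\,e^{Cx/r}.\tag{A.2}$$

*In the historical linear case, $[u_j]\le C^{j+1}[u]/j!$ and $H(r)\le[u]^2e^{C/\sqrt r}$.*

*Proof.* The value $u_j(\omega)$ is the mean of $u$ after $j+1$ alternating redraws started at $\omega$. Run these from $\omega$ and $\tilde\omega$ with the same draws. Let $d_i(t)$ be the $\|\cdot\|_t$ distance between the residuals kept at step $i$.

By Lemma 1, the two outputs of step $i$ differ by at most $Cd_i(t)$. Since residuals are Lipschitz, $d_1(t)\le C\|\omega-\tilde\omega\|_1$ and $d_{i+1}(t)\le Cd_i(t)$.

Suppose step $i$ keeps an outcome residual. Its two outputs then share the same mediator noise. By (3.2), their mediator components differ by at most $C\int_0^td_i$. The next step keeps the mediator residual of the other model. Applying (3.2) to that model's inverse map gives

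$$d_{i+1}(t)\le C\int_0^td_i(s)\,ds.\tag{A.3}$$

At least $k$ of the $j$ transitions are of this kind. Integrating $k$ times proves the first bound.

Next, $\lfloor(j-1)/2\rfloor+\lfloor j/2\rfloor=j-1$, and $1/(i!\,l!)\le2^{i+l}/(i+l)!$. Hence, after enlarging $C$,

$$[u_{j-1}][u_j]\le C(Cx)^{j-1}[u]_x^2/(j-1)!.$$

Summing gives (A.2).

In the historical case, the outcome mechanisms and their inverses also satisfy a bound of the form (3.2). Thus (A.3) holds at every transition. This gives the stated bound on $[u_j]$, and then $[u_{j-1}][u_j]\le C^j[u]^2/(2j)!$. Summing proves the last claim. ∎

The next lemma is a quantitative form of the Krein–Lax argument.

**Lemma 3.** *Let a vector space carry a seminorm $[\cdot]$ and a positive semidefinite symmetric bilinear form with $\langle u,u\rangle\le C[u]^2$. Let $P,Q$ be linear idempotents such that $P$ is symmetric and*

$$|\langle Qu,v\rangle-\langle u,Qv\rangle|\le D[u][v]\quad\text{for all }u,v.\tag{A.4}$$

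*Define $u_j$ by (A.1) and $H$ by the series in (A.2). Suppose $\langle u_0,u_0\rangle\le1$ and $[u_j]^{1/j}\to0$. If $DH(r)\le1/4$, then $\langle PQu,PQu\rangle<r$.*

*Proof.* Put $V_0=1$. For $j\ge1$, put $V_j=\langle u_j,u_j\rangle$ and $e_j=D[u_{j-1}][u_j]$. For odd $j$,

$$V_j=\langle u_{j-1},u_j\rangle=\langle Qu_{j-1},u_j\rangle\le\langle u_{j-1},u_{j+1}\rangle+e_j.$$

For even $j\ge2$,

$$V_j=\langle Qu_{j-1},u_j\rangle\le\langle u_{j-1},u_j\rangle+e_j=\langle u_{j-1},u_{j+1}\rangle+e_j.$$

In both cases, Cauchy–Schwarz gives

$$V_j\le\sqrt{V_{j-1}V_{j+1}}+e_j.\tag{A.5}$$

Let $q_j=e_j(2/r)^j$, so that $\sum_jq_j\le1/4$. Suppose $V_1\ge r$. We claim that

$$V_j/V_{j-1}\ge r\prod_{i<j}(1-q_i)^2\ge r/2\quad\text{for all }j\ge1.$$

This holds for $j=1$. If it holds up to $j$, then $V_j\ge(r/2)^j$, so $e_j\le q_jV_j$. Now (A.5) yields $V_{j+1}/V_j\ge(1-q_j)^2V_j/V_{j-1}$, which completes the induction.

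Thus $V_j\ge(r/2)^j$ for all $j$. This contradicts $V_j\le C[u_j]^2$ and $[u_j]^{1/j}\to0$. ∎

In particular, if $D=0$, rescaling $u$ and letting $r\downarrow0$ shows that $\langle PQu,PQu\rangle=0$.

### A.2 Proof of Theorem 1

*Part (a).* Let $(f,g)$ be the true mechanisms. Let $(f',g')$ be any pair that satisfies Assumption 3 and has independent residuals in each arm. Denote the laws of $\varepsilon,\eta,\varepsilon',\eta'$ under $\mathbb P_z$ by $\mu_z,\nu_z,\mu'_z,\nu'_z$. By Assumptions 1 and 2, $S(z,z')$ has the law of $\mathcal S_{f,g}$ under $\mu_{z'}\otimes\nu_z$.

*Step 1: residuals from different models are independent.* Fix an arm and use its four residual laws for the redraws. Equip the Lipschitz functions with the covariance form of that arm, which is bounded because $E\|S\|_1^2<\infty$.

Since $\varepsilon$ and $\eta$ are independent, $\Pi_\varepsilon u=E(u\mid\varepsilon)$. Likewise $\Pi'_\eta u=E(u\mid\eta')$. Both operators are therefore symmetric. Lemmas 2 and 3, with $D=0$, show that $\Pi_\varepsilon\Pi'_\eta u$ has variance zero.

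Take $u$ to be a bounded Lipschitz function of $\eta'$. Then $\Pi'_\eta u=u$, so $E(u\mid\varepsilon)$ is constant. Hence $\varepsilon$ and $\eta'$ are independent in each arm. Exchanging the two models shows the same for $\varepsilon'$ and $\eta$.

*Step 2: exchange the outcome mechanism.* By Lemma 1, the support of $\mathbb P_z$ is the image of ${\rm supp}\,\mu_z\times{\rm supp}\,\nu_z$ under a homeomorphism that does not depend on $z$. The same is true for the primed laws. Assumption 4 thus implies that none of the four residual supports depends on $z$.

Lemma 1 also applies to the mixed pair $(f,g')$. By uniqueness, every path satisfies

$$\omega=\mathcal S_{f,g}(\varepsilon,\eta)=\mathcal S_{f,g'}(\varepsilon,\eta')=\mathcal S_{f',g'}(\varepsilon',\eta').\tag{A.6}$$

Under $\mathbb P_z$, the residual $\varepsilon$ is independent of $\eta$, and also of $\eta'$. Conditioning the first two representations on $\varepsilon=e$ gives

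$$\int\Phi\{\mathcal S_{f,g}(e,w)\}\,\nu_z(dw)=\int\Phi\{\mathcal S_{f,g'}(e,w)\}\,\nu'_z(dw)\tag{A.7}$$

for $\mu_z$-almost every $e$. Both sides are continuous in $e$, so (A.7) holds throughout ${\rm supp}\,\mu_z={\rm supp}\,\mu_{z'}$.

*Step 3: exchange the mediator mechanism.* Under $\mathbb P_{z'}$, condition the last two representations in (A.6) on $\eta'=w$. The same argument gives

$$\int\Phi\{\mathcal S_{f,g'}(e,w)\}\,\mu_{z'}(de)=\int\Phi\{\mathcal S_{f',g'}(e,w)\}\,\mu'_{z'}(de)\tag{A.8}$$

throughout ${\rm supp}\,\nu'_{z'}={\rm supp}\,\nu'_z$. Integrate (A.7) against $\mu_{z'}$ and (A.8) against $\nu'_z$. Then

$$E\,\Phi\{S(z,z')\}=\iint\Phi\{\mathcal S_{f',g'}(e,w)\}\,\nu'_z(dw)\,\mu'_{z'}(de).$$

This is (3.4). It also shows that any two models with the same $(\mathbb P_0,\mathbb P_1)$ give $S(z,z')$ the same law.

*Part (b).* Put $Pu(m,y)=E\,u(m,G(m))$ and $Qu(m,y)=E\,u(F(y),y)$. Under the common law, these are the conditional expectations given $M$ and given $Y$. They are therefore symmetric idempotents.

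The proof of Lemma 2 applies with $m$ and $y$ as the kept quantities. The bound on $G$ gives $d_{i+1}\le Ld_i$, and the bound on $F$ gives (A.3). By Lemma 3, $E\{u(Y)\mid M\}$ is constant for every bounded Lipschitz $u$. Hence $M$ and $Y$ are independent. ∎

### A.3 Proof of Theorem 2

Work with continuous linear functionals and the covariance form of arm 1. Take all redraw laws to be point masses at zero. The four operators then preserve linear functionals, and

$$\Pi_\varepsilon+\Pi_\eta=\Pi'_\varepsilon+\Pi'_\eta=I.$$

The true residuals are uncorrelated, so $\Pi_\varepsilon$ and $\Pi_\eta$ are symmetric.

By Lemma 1 and the Riesz representation theorem, $\Pi'_\varepsilon u$ is the integral of $\varepsilon'$ against a signed measure of total variation at most $C[u]$. The same holds for $\Pi'_\eta v$ and $\eta'$. Hence

$$|\langle\Pi'_\varepsilon u,\Pi'_\eta v\rangle|\le C\Delta[u][v].$$

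Since $\langle Qu,v\rangle-\langle u,Qv\rangle=\langle Qu,(I-Q)v\rangle-\langle(I-Q)u,Qv\rangle$, both primed operators satisfy (A.4) with $D=C\Delta$.

Let $\ell_t(m,y)=y^t$. Then $\tau_{A,B}^t=(\Pi_\varepsilon\ell_t)(\delta)$ and $\tau_{A',B'}^t=(\Pi'_\varepsilon\ell_t)(\delta)$. The identity $\Pi_\varepsilon-\Pi'_\varepsilon=\Pi_\varepsilon\Pi'_\eta-\Pi_\eta\Pi'_\varepsilon$ and (4.2) give

$$|\tau_{A,B}^t-\tau_{A',B'}^t|\le K\,{\rm sd}(\Pi_\varepsilon\Pi'_\eta\ell_t)+K\,{\rm sd}(\Pi_\eta\Pi'_\varepsilon\ell_t).\tag{A.9}$$

It remains to bound ${\rm sd}(PQ\ell_t)$ for the two choices of $(P,Q)$. This quantity is always at most $C$, and Lemma 3 makes it zero when $\Delta=0$. In (a) and (b) we may therefore assume that $\Delta$ is positive and small.

*Part (a).* Take $u=\ell_t/C$, with $C$ large enough that ${\rm sd}(Qu)\le1$ and $[u]\le1$. Lemma 2 gives $H(r)\le e^{C/r}$ in the concurrent case and $H(r)\le e^{C/\sqrt r}$ in the historical case.

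Thus $DH(r)\le1/4$ for $r=C_1\{\log(1/\Delta)\}^{-2\alpha}$, provided $C_1$ is large enough. Lemma 3 and (A.9) prove the claim.

*Part (b).* Put $x=(C_1\Delta)^{1/(2p+1)}\le1$. By the Hahn–Banach theorem, there is a linear functional $\tilde\ell$ that agrees with $\ell_t$ on the given linear space and satisfies $[\tilde\ell]_x\le Kx^{-p}$.

The difference $v=\ell_t-\tilde\ell$ has variance zero. By (A.4),

$${\rm Var}(Qv)\le\langle v,Qv\rangle+D[v][Qv]\le C\Delta x^{-2p}\le Cx.$$

In particular, ${\rm sd}(Q\tilde\ell)\le C$. Apply Lemma 3 to $u=\tilde\ell/C$ with $r=x$. By (A.2), $DH(x)\le C\Delta x^{-2p-1}$, which is at most $1/4$ for large $C_1$. Hence ${\rm sd}(PQ\tilde\ell)\le C\sqrt x$.

The symmetric idempotent $P$ does not increase variance, so ${\rm sd}(PQ\ell_t)\le C\sqrt x$. Now use (A.9).

*Part (c).* Lemma 3 with $D=0$ shows that $\varepsilon$ is uncorrelated with

$$\eta'=\eta+(B-B')(I-AB)^{-1}(\varepsilon+A\eta).$$

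Because $\varepsilon$ is also uncorrelated with $\eta$, the process $(B-B')(I-AB)^{-1}\varepsilon$ is uncorrelated with $\varepsilon$, and hence with itself. Each of its values is a linear functional of $\varepsilon$ with variance zero. By hypothesis these functionals vanish, so $B=B'$. The same argument with $\eta$ and $\varepsilon'$ gives $A=A'$. ∎

### A.4 Proof of Theorem 3

*Upper bounds.* Divide $[0,1]$ into $k=\lceil n^{1/5}\rceil$ equal bins. Let $O_{ij}$ be the vector recorded at time $t_{ij}$. On bins $U$ and $U'$, estimate each arm's mean and second-moment functions by

$$\frac kn\sum_i1\{t_{i1}\in U\}\,O_{i1},\qquad \frac{k^2}n\sum_i1\{t_{i1}\in U,\ t_{i2}\in U'\}\,O_{i1}O_{i2}^\top.$$

Errors at different visits are independent, so these estimates are unbiased for the corresponding bin averages. By (4.2), each entry has variance at most $Ck^2/n$, and the bin averages are within $Ck^{-\min(\beta,1)}$ of the functions themselves.

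Summing over at most $k^2$ cells bounds the expected squared uniform error by $C(k^4/n+k^{-2\min(\beta,1)})$. The resulting estimates of $\delta$ and $\Sigma$ therefore satisfy

$$E\|\hat\delta-\delta\|_\infty+E\|\hat\Sigma-\Sigma\|_\infty\le Cn^{-c}.$$

The criterion $\Delta$ is Lipschitz in $\Sigma$, uniformly over admissible pairs, and it vanishes at the true pair. It is also continuous in the coefficients, so $(\hat A,\hat B)$ can be chosen measurably from a countable dense set. It follows that

$$\Delta(\hat A,\hat B)\le C\|\hat\Sigma-\Sigma\|_\infty+1/n.$$

By Markov's inequality, this is at most $n^{-c}$ outside an event of probability $Cn^{-c}$, after decreasing $c$. On that event the bound of Theorem 2(a) is still at most $C$. Replacing $\delta$ by $\hat\delta$ in (4.3) adds at most $C\|\hat\delta-\delta\|_\infty$. This proves the upper bound in (a).

If two models agree on the grid in (b), their mean and covariance functions differ by at most $CJ^{-\min(\beta,1)}$. Apply Theorem 2(a) to the first model, with the operators of the second as the candidate pair. This proves the upper bound in (b).

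*Construction for the lower bounds.* Fix $0<h\le1/6$. We construct two models in $\mathcal L$ that agree in law outside $(0,h)$.

Let $\psi$ be a fixed smooth nondecreasing function that equals 0 on $(-\infty,1/3]$ and 1 on $[1/2,\infty)$. Put $l=\lceil\beta\rceil$ and

$$\lambda=6(l+2)\log(1/h),\qquad \phi(t)=\int_0^\infty\lambda e^{-\lambda s}\psi(t+s)\,ds.$$

Then $\phi>0$, $\psi\le\phi\le1$, and $\phi=1$ on $[1/2,1]$. Each derivative of $\phi$ is bounded by the supremum norm of the corresponding derivative of $\psi$. Moreover,

$$\phi'=\lambda a_0\phi,\qquad a_0=1-\psi/\phi\in[0,1],$$

and $a_0=1$ on $[0,1/3]$.

Let $\chi(t)=\psi(t/h)$, and define

$$\phi_1=(\chi+\chi'/\lambda)\phi,\qquad \phi_2=\chi\phi,\qquad (A_0y)^t=\int_0^ta_0(s)y^s\,ds.$$

Both $\phi_1$ and $\phi_2$ vanish at zero and equal $\phi$ on $[h,1]$. Since $a_0=1$ on the support of $\chi'$, we have $\phi_2'=\lambda a_0\phi_1$. Therefore

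$$A_0\phi_1=\phi_2/\lambda.\tag{A.10}$$

On $[0,h]$ we have $\phi'=\lambda\phi$ and $\phi\le e^{-\lambda/6}=h^{l+2}$. The derivatives of $\phi_1,\phi_2$ up to order $l$ are thus at most $C(\lambda+1/h)^{l+1}h^{l+2}\le C$ there. Their $C^\beta$ norms on $[0,1]$ are therefore bounded uniformly in $h$.

Put $\rho=\lambda^{-\alpha}$, $\kappa=1/(\lambda\rho)$ and $\sigma^2=1-\rho^2$. Thus $\kappa=\rho$ in the concurrent case and $\kappa=1$ in the historical case. Let $\xi_1,\xi_2$ be independent standard normal variables.

*Model I* has $A=0$. It has $B=I$ in the concurrent case and $B=A_0$ in the historical case. Its noise processes are

$$\varepsilon(z)=\kappa(z+\xi_1)\phi_1,\qquad \eta(z)=\sigma\xi_2\phi_2.$$

*Model II* has $A=A_0$, $B=0$ and

$$\varepsilon(z)=\kappa\sigma(\sigma z+\xi_2)\phi_2,\qquad \eta(z)=(\rho z+\xi_1)\phi_1.$$

In both models the paths vanish at zero. By (A.10), on $[h,1]$ they have the form $(M,Y)=(\kappa\zeta\phi,\theta\phi)$, where

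$$\begin{aligned}
\text{I:}\quad&\zeta=z+\xi_1,&&\theta=\rho\zeta+\sigma\xi_2,\\
\text{II:}\quad&\theta=\rho z+\xi_1,&&\zeta=\rho\theta+\sigma^2z+\sigma\xi_2.
\end{aligned}$$

In either model, $(\zeta,\theta)$ is normal with mean $(z,\rho z)$, unit variances and covariance $\rho$. The path laws therefore agree on $\{0\}\cup[h,1]$ in each arm.

The exposure shifts $(\xi_1,\xi_2)$ by $(1,0)$ in Model I and by $(\rho,\sigma)$ in Model II. Both are unit vectors, so the Mahalanobis bound holds. Multiplying all noise processes by a small constant $c_0$, independent of $h$, secures the moment bound in (4.2). Both models then belong to $\mathcal L$.

For $t\ge1/2$, the ACME is $c_0\rho$ in Model I and 0 in Model II. The total effect is $c_0\rho$ in both.

*Conclusion.* Taking $h=1/J$ proves the lower bound in (b).

For (a), take $h=1/(8n^{K+1})$. There are at most $2n^{K+1}$ visits, so with probability at least $3/4$ none falls in $(0,h)$. The data from the two models can be coupled to coincide on that event. By the triangle inequality, the two risks of any estimator sum to at least $3c_0\rho/4$. Since $\rho\ge c(\log n)^{-\alpha}$, the lower bound follows. ∎
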